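# How simply can benign overfitting be shown to hurt robustness?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sanyal, Dokania, Kanade and Torr showed that fitting noisy labels can leave the test error at zero while destroying adversarial robustness, even when another representation learns the same data robustly. We give a short proof of this separation for their own distributions and function classes. One application of Markov's inequality replaces their two-stage concentration argument, and two identities replace their analyses of two learning algorithms. The proof needs fewer samples and raises the guaranteed adversarial error from 0.1 to 1. We also prove the general label-noise bound on which the separation rests, shorten and strengthen its later extension by Paleka and Sanyal, and obtain the noiseless separation from three points in the plane.

## 1 Introduction

A classifier can fit mislabelled training data and still predict well, a phenomenon known as benign overfitting [2]. Sanyal et al. [11] asked whether such a classifier can also withstand small perturbations of its input. They proved three theorems, whose numbering we keep. Theorem 1 says that memorized label noise makes whole regions vulnerable. Theorem 2 says that a poor representation can do harm even without noise. Theorem 3 combines the two effects: on the same noisy sample, one function class learns robustly, while another attains zero training and test error and is vulnerable.

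We treat Theorem 3 as the main theorem. It is the one in which the overfitting is provably benign, and it uses Theorem 1 as an ingredient. Its original proof needs four further lemmas. One places enough samples in every interval of the support, a second controls a majority vote given enough samples, and the other two analyse the learners. Our proof never needs to know how many samples an interval receives. An empty interval is just a tied vote, so a single estimate covers both kinds of failure.

We prove all three theorems from scratch. For Theorem 1 alone the gain is small: its original proof is already a union bound at heart, and we keep that bound.

**Summary of Theoretical Contributions**

1. We prove Theorem 3 without any of the four lemmas. The first term of the sample size is nearly linear in the number of intervals, as stated in [11], where the proof gives a quadratic term. The second term improves from $\gamma^{-2}$ to $\gamma^{-1}$.
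2. We prove Theorem 1 in a form that shows its single-class assumption to be inessential. A similarly short argument strengthens the bound of [9] without its greedy subcover lemma.
3. We prove Theorem 2 by convexity, with no area computations or VC bounds, and with $1/3$ in place of $0.0005$.

## 2 Theoretical Setting

Throughout, $\mathcal P$ is the distribution of $(x,c(x))$ for a measurable target $c:\mathbb R^d\to\{0,1\}$, and $\mathcal P[A]$ is the probability that $x\in A$. We write $\mathcal B_\gamma(x)$ for the closed $\ell_p$ ball of radius $\gamma$ about $x$, for a fixed $1\le p\le\infty$. Logarithms are natural and $0<\delta<1$.

**Definition 1 (Natural and Adversarial Error).** For a classifier $f$,
$$
\mathcal R(f)=\Pr_{(x,y)\sim\mathcal P}[f(x)\ne y],\qquad
\mathcal R_\gamma(f)=\Pr_{(x,y)\sim\mathcal P}[\exists z\in\mathcal B_\gamma(x):f(z)\ne y].
$$

We call the examples counted by $\mathcal R_\gamma$ *vulnerable*. Our lower bounds exhibit measurable sets of vulnerable examples, so they require no regularity of $f$.

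The sample $\mathcal S_{m,\eta}$ consists of $m$ independent draws from $\mathcal P$, with each label then flipped independently with probability $\eta$. An *interpolator* is a classifier with no errors on this sample.

### 2.1 Interpolating label noise

One wrongly labelled training point is an adversarial example for all of its neighbours. It is therefore enough for the noise to reach each of a few balls that carry much of the mass.

**Theorem 1.** *Let $\eta,\rho,c_1,c_2>0$. Let $\zeta\subset\mathbb R^d$ be a finite set with*
$$
\mathcal P\Big[\bigcup_{s\in\zeta}\mathcal B_\rho(s)\Big]\ge c_1
\qquad\text{and}\qquad
\mathcal P[\mathcal B_\rho(s)]\ge\frac{c_2}{|\zeta|}\quad\text{for all }s\in\zeta,
$$
*and suppose that $c$ is constant on each of these balls. If $m\ge\frac{|\zeta|}{\eta c_2}\log\frac{|\zeta|}{\delta}$, then with probability at least $1-\delta$ every interpolator $f$ of $\mathcal S_{m,\eta}$ has $\mathcal R_{2\rho}(f)\ge c_1$.*

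*If $\eta\le1/2$, the conclusion holds with probability at least $1-2\delta$ even when $c$ is not constant on the balls.*

Every proof of Theorem 1 also proves the coupon collector's tail bound. Indeed, take $\eta=1$, $c\equiv0$ and $N$ distant atoms of equal mass. The indicator of the training points has adversarial error 1 exactly when every atom has been drawn. The proof in Appendix A.1 consists of the usual union bound for that problem and one triangle inequality.

At the cost of $\varepsilon$ in the error, the assumption on the mass of each ball can be dropped too.

**Proposition 1.** *Let $\eta,\varepsilon>0$, and let the measurable set $A$ be covered by $N$ balls of radius $\rho$. If $m\ge\frac{N\log4+\log(1/\delta)}{\eta\varepsilon}$, then with probability at least $1-\delta$ every interpolator $f$ of $\mathcal S_{m,\eta}$ has $\mathcal R_{2\rho}(f)\ge\mathcal P[A]-\varepsilon$.*

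Proposition 1 is not needed for the other results. Section 3 compares it with [9].

### 2.2 Linear decision boundaries

Next we consider clean data that a line can separate, but only with a small margin.

**Theorem 2.** *For every $0<\gamma_0<1/\sqrt2$ there is a distribution $\mathcal P$ on $\mathbb R^2\times\{0,1\}$ with the following properties.*

*(i) Every noiseless sample is linearly separable. A linear classifier that fits $m$ examples has zero natural error with probability at least $1-3(2/3)^m$. However, every linear classifier $f$ has $\mathcal R_\gamma(f)\ge1/3$ for all $\gamma\ge\gamma_0$.*

*(ii) There is a function class in which every $h$ that fits a nonempty noiseless sample has $\mathcal R(h)=\mathcal R_\gamma(h)=0$ for all $\gamma\in[0,\gamma_0+1/8]$.*

In place of the two rows of discs used in [11], we use the vertices of a flat triangle. A linear classifier that gets both ends of the base right gives their label to the whole base, and the base passes close to the apex. The proof is in Appendix A.2.

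### 2.3 Choice of representation under label noise

We use the construction of [11]. Fix $n\ge1$, and for an integer $j$ put
$$
I_j=(j-\tfrac14,\,j+\tfrac14),\qquad Q_j=[j-\tfrac12,\,j+\tfrac12).
$$

- The class $\mathcal C$ consists of the parities $c_S$, for $S\subseteq\{1,\dots,n\}$. On $Q_j$ with $0\le j<2^n$, the value of $c_S$ is the sum modulo 2 of the bits of $j$ indexed by $S$. Elsewhere it is 0.
- The class $\mathcal H$ consists of the indicators of finite unions of intervals. As in the algorithm of [11], open endpoints and single points are allowed.
- A distribution in $\mathcal D^n$ is given by a target $c\in\mathcal C$ and a nonempty set $J\subseteq\{1,\dots,2^n-1\}$ of size $k=O(n)$. The input is uniform on $\bigcup_{j\in J}I_j$.

**Theorem 3.** *Let $\mathcal P\in\mathcal D^n$, $0<\gamma<1/4$ and $0<\eta<1/2$. Suppose that $m\ge\max\{m_1,m_2\}$, where*
$$
m_1=\frac{2k}{(1-2\eta)^2}\log\frac{2k}{\delta},\qquad
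m_2=\frac{k}{\eta\gamma}\log\frac{2k}{\gamma\delta}.
$$
*Then the following hold for $\mathcal S_{m,\eta}$ with probability at least $1-\delta$.*

*(i) Every $g$ that minimizes the training error over $\mathcal C$ has $\mathcal R(g)=\mathcal R_{\gamma'}(g)=0$ for all $0\le\gamma'<1/4$.*

*(ii) Some interpolator $h\in\mathcal H$ has $\mathcal R(h)=0$. However, every interpolator $f$, in $\mathcal H$ or not, has $\mathcal R_\gamma(f)=1$.*

*Moreover, such $g$ and $h$ can be computed in time polynomial in $n$ and $m$.*

For $\delta\le1/2$, this sample size is within the bound stated in [11], namely
$$
O\!\left(\max\left\{n\log\frac n\delta\left(\frac{1-\eta}{(1-2\eta)^2}+1\right),\ \frac{n}{\eta\gamma^2}\log\frac{n}{\gamma\delta}\right\}\right).
$$

The idea is to keep a running product for each interval. A flipped label multiplies it by a constant $t>1$, and a correct label divides it by $t$. For a suitable $t$ its mean decays geometrically, so it is likely to finish below 1. The correct labels then have a strict majority, which forces the best parity to be right on that interval. A union of intervals can follow the same majorities and also fit each flipped point, and Theorem 1 makes it vulnerable.

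The full proof is in Appendix B. Two remarks there cover the strictest readings of the statement in [11], concerning the running time and the quantifier on $\gamma$.

## 3 Related Work

Sanyal et al. [11] is the closest work. The three theorems are theirs, up to the improvements noted above. So are the construction in Section 2.3, the use of majority labels and Gaussian elimination, the modification of a classifier at finitely many points, and the application of Theorem 1 to short subintervals. Earlier, Belkin et al. [3] showed that under label noise the adversarial examples of consistent interpolators become dense in the support.

Paleka and Sanyal [9, Theorem 2] removed the distributional assumptions of Theorem 1. In our notation they obtain $\mathcal R_{2\rho}(f)\ge\mathcal P[A]/4$ from $m\ge\frac{8N}{\eta\mathcal P[A]}\log\frac{2N}{\delta}$ samples, by first selecting a subfamily of heavy balls. Proposition 1 with $\varepsilon=\frac34\mathcal P[A]$ implies this and saves the factor $\log N$. Its proof is the Occam counting argument of Blumer et al. [5]. The mass left uncovered is a version of the metric missing mass of Berend and Kontorovich [4]. Peng and Yang [10] study the effect of interpolation on robustness in regression.

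Angluin and Laird [1] analysed the minimization of training error under random label noise. Our estimate for the majority vote is an instance of Chernoff's method [7], and the choice of $t$ is the one behind the classical Bhattacharyya bound. The saving comes from applying it to the location and the label of an example at once.

Bubeck et al. [6] and Nakkiran [8] make data easy to classify, but not robustly, by writing the label into a coordinate of small magnitude. Our three-point example is a small instance of their device.

## 4 Conclusion

The separation of [11] rests on two facts about a noisy sample. Correct labels win the vote in every interval of the support, and wrong labels occur in every short piece of it. The first makes the best parity robust, and the second makes every interpolator vulnerable. Each follows from one product of independent factors and a union bound.

## A Proofs for Sections 2.1 and 2.2

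### A.1 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Fix $s\in\zeta$ and a value $y$ that $c$ takes on $\mathcal B_\rho(s)$. Each training example lies in this ball and shows the label $1-y$ with probability at least $\eta c_2/|\zeta|$. The probability that none does is therefore at most $e^{-\eta c_2m/|\zeta|}\le\delta/|\zeta|$. If one does, at $z$ say, then every interpolator has $f(z)\ne y$, and $z$ is within $2\rho$ of every point of the ball. There are $|\zeta|$ pairs $(s,y)$, so with probability at least $1-\delta$ every example in the union of the balls is vulnerable.

If $c$ need not be constant on the balls, there are at most $2|\zeta|$ pairs. An example in the ball shows $1-y$ with probability $\eta$ or $1-\eta$, so for $\eta\le1/2$ the estimate for each pair is unchanged. ∎

*Proof of Proposition 1.* Split each ball according to the value of $c$, obtaining at most $2N$ cells. A fixed union of cells of mass greater than $\varepsilon$ contains no flipped point with probability at most $e^{-\eta\varepsilon m}\le4^{-N}\delta$. There are at most $4^N$ unions, so with probability at least $1-\delta$ every union of mass greater than $\varepsilon$ contains a flipped point.

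On this event, the union $W$ of the cells with no flipped point has mass at most $\varepsilon$. Every $x\in A\setminus W$ shares a cell with a flipped point $z$. Hence $z\in\mathcal B_{2\rho}(x)$ and $f(z)\ne c(z)=c(x)$. ∎

### A.2 Proof of Theorem 2

Let $\mathcal P$ be uniform on the points $(-2,0)$ and $(2,0)$, labelled 0, and $(0,\gamma_0)$, labelled 1.

(i) The line $x_2=\gamma_0/2$ separates the labels. With probability at least $1-3(2/3)^m$ the sample contains all three points, and then any classifier that fits it has zero natural error. Now let $f$ be linear. Either $f$ errs at one of $(\pm2,0)$, or $f(0,0)=0$ by convexity, in which case $(0,\gamma_0)$ is vulnerable. In both cases $\mathcal R_\gamma(f)\ge1/3$.

(ii) Take the class $\{h,1-h\}$, where $h(x)=\mathbf 1[|x_1|<1]$. Any one example rules out $1-h$. The classifier $h$ is correct at all three points and remains so under perturbations of norm less than 1. Finally, $\gamma_0+1/8<1$. ∎

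## B Proof for Section 2.3

*Proof of Theorem 3.*

**Majorities.** For $j\in J$, let $u_j$ and $v_j$ count the unflipped and flipped examples in $I_j$. Put $t=\sqrt{(1-\eta)/\eta}>1$. Then $t^{v_j-u_j}$ is a product of $m$ independent factors, each equal to $t$, $1/t$ or $1$ with probability $\eta/k$, $(1-\eta)/k$ or $1-1/k$ respectively. Since
$$
\eta t+\frac{1-\eta}{t}=\sqrt{1-(1-2\eta)^2}\le1-\frac{(1-2\eta)^2}{2},
$$
Markov's inequality and $m\ge m_1$ give
$$
\Pr[v_j\ge u_j]\le\mathbb E\big[t^{v_j-u_j}\big]\le\Big(1-\frac{(1-2\eta)^2}{2k}\Big)^m\le\frac{\delta}{2k}.\tag{1}
$$
So with probability at least $1-\delta/2$ we have $u_j>v_j$ for all $j\in J$. The training points are also almost surely distinct. Assume both facts in the next two paragraphs.

**The class $\mathcal C$.** Every $g\in\mathcal C$ is constant on each $Q_j$. Writing $\operatorname{err}$ for the number of training errors, we get
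$$
\operatorname{err}(g)-\operatorname{err}(c)=\sum_{j\in J:\ g(j)\ne c(j)}(u_j-v_j).
$$
Every term is positive, so the minimizers are exactly the parities that agree with $c$ on $Q_j$ for all $j\in J$. A perturbation smaller than $1/4$ cannot move a point of $I_j$ out of $Q_j$, which proves (i). To find a minimizer, solve the $k$ equations "$c_S(j)$ equals the majority label of $I_j$" by Gaussian elimination. They are linear over $\mathbb F_2$ in the indicator vector of $S$, and the target satisfies them.

**The class $\mathcal H$.** Let $U$ be the union of the $Q_j$, $j\in J$, whose majority label is 1. Let $F$ be the set of training points whose label differs from $\mathbf 1_U$, and put
$$
h=\mathbf 1_{U\triangle F}.
$$
Then $h$ interpolates. It equals $c$ on the support outside the finite set $F$, so $\mathcal R(h)=0$. The set $U\triangle F$ is a union of at most $k+m$ intervals, which can be listed by sorting $F$.

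**Vulnerability.** Cut the closure of each $I_j$, $j\in J$, into $r=\lceil1/(2\gamma)\rceil\le1/\gamma$ equal closed intervals. These are $kr$ balls of radius $1/(4r)\le\gamma/2$. Each has mass $1/(kr)$, and $c$ is constant on each. Since $m\ge m_2\ge\frac{kr}{\eta}\log\frac{2kr}{\delta}$, Theorem 1 applies with $c_1=c_2=1$ and failure probability $\delta/2$. It gives $\mathcal R_\gamma(f)=1$ for every interpolator $f$, which completes (ii).

The two failure probabilities sum to at most $\delta$. ∎

**Remark 1 (running time).** As in [11], comparing and rounding real inputs are basic operations. The statement there gives a time polynomial in $n$, $1/(1-2\eta)$ and $1/\delta$ alone. To meet this bound, take the majority labels from the first $\lceil m_1\rceil$ examples. By (1), this yields the same $g$ and $U$, except with an additional probability $\delta/2$, which is absorbed by replacing $\delta$ with $2\delta/3$. The classifier $h$ then needs no further construction: it returns the stored label at a training point and $\mathbf 1_U$ elsewhere.

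**Remark 2 (all radii at once).** Part (ii) in [11] is phrased for any $\gamma>0$. Our proof covers every radius, provided that $m$ is chosen for it (radii of $1/4$ or more follow by monotonicity). For unions of intervals this dependence is necessary, because the interpolator $h$ above has $\mathcal R_{\gamma'}(h)\le4\gamma'm/k$ for $\gamma'<1/4$.

The statement in [11] only asserts that suitable classes exist, however, and one sample does serve all radii if $\mathcal H$ is replaced by
$$
\mathcal H'=\{g\oplus\mathbf 1_{E+\mathbb Q}:\ g\in\mathcal C,\ E\subset\mathbb R\text{ finite}\}.
$$
Almost surely no two training points differ by a rational. With $g$ and $F$ from the proof, $g\oplus\mathbf 1_{F+\mathbb Q}$ therefore interpolates, and its natural error is zero because $F+\mathbb Q$ is countable. By (i) and (ii), no member of $\mathcal C$ interpolates, so every interpolator in $\mathcal H'$ has $E\ne\emptyset$. Then $E+\mathbb Q$ and its complement are both dense. Such an interpolator takes both values arbitrarily close to every point of the support, so its adversarial error is 1 at every positive radius.

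## References

[1] D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 1988.

[2] P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

[3] M. Belkin, D. Hsu and P. Mitra. Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. arXiv:1806.05161, 2018.

[4] D. Berend and A. Kontorovich. The missing mass problem. arXiv:1111.2328, 2011.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 1987.

[6] S. Bubeck, E. Price and I. Razenshteyn. Adversarial examples from computational constraints. arXiv:1805.10204, 2018.

[7] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 1952.

[8] P. Nakkiran. Adversarial robustness may be at odds with simplicity. arXiv:1901.00532, 2019.

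[9] D. Paleka and A. Sanyal. A law of adversarial risk, interpolation, and label noise. *ICLR*, 2023. arXiv:2207.03933.

[10] J. Peng and Y. Yang. On damage of interpolation to adversarial robustness in regression. arXiv:2601.16070, 2026.

[11] A. Sanyal, P. K. Dokania, V. Kanade and P. H. S. Torr. How benign is benign overfitting? arXiv:2007.04028, 2020; *ICLR*, 2021. Numbering and comparisons refer to the arXiv version.
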